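\documentclass[prl,aps,twocolumn,nofootinbib]{revtex4-1}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Learning unknown local rotations of a typical known stabilizer state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a polynomial-time quantum algorithm which learns the state
$(U_1\otimes\dots\otimes U_n)\ket{S}$ from copies, where the $U_i$ are arbitrary
unknown single-qubit unitaries and $\ket{S}$ is a known stabilizer state. It works
for all but an exponentially small fraction of the choices of $\ket{S}$. The main
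tool is a procedure which forces Bell measurements to return the singlet, by letting
a Grover iteration decide which qubits to pair.
\end{abstract}

\maketitle

Tomography of a general $n$-qubit state has exponential cost, so efficient learning
depends on some promise about the state. One of the best understood promises is that
it is a stabilizer state. Aaronson and Gottesman showed that such states can be
identified efficiently~\cite{ag}. Montanaro showed that $O(n)$ copies suffice, with
Bell measurements on pairs of copies as the only entangling operations~\cite{mon}.

These algorithms assume that the learner knows the Pauli axes of every qubit. If the
qubits have been sent to parties with unaligned reference frames, or have suffered
fixed coherent errors, the state available is instead
\begin{equation}\label{eq:psi}
\ket{\psi}=(U_1\otimes\dots\otimes U_n)\ket{S},
\end{equation}
where $\ket{S}$ is a stabilizer state and the $U_i$ are unknown. It is not obvious how
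to learn $\ket{\psi}$ even when $\ket{S}$ is known. For a typical $\ket{S}$, every set
of $n/10$ qubits is maximally mixed. Thus measuring any one stabilizer seems to
require guessing $\Omega(n)$ of the $U_i$ at once. Classical shadows~\cite{hkp}
determine $\ket{\psi}$ from polynomially many copies, but by an exponentially long
search.

Stabilizer learning has been extended in several directions. States prepared with $k$
non-Clifford gates can be learned in time exponential in $k$~\cite{lc,gikl,loh,hg},
whereas here $k=n$. Agnostic algorithms~\cite{cgyz} are efficient only if the overlap
with some stabilizer state is appreciable. Polynomial-time algorithms for phase states
and non-Pauli stabilizer states~\cite{abdy,els} use a known basis and discrete phases.
The closest results are those of Haug~\cite{haug} and of Aguilar, Jerbi, Eisert and
Bittel~\cite{ajeb}, who learn product states to which an unknown Clifford circuit has
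been applied. In (\ref{eq:psi}) the two layers come in the opposite order.

Our main result is as follows.

\begin{thm}\label{thm:main}
There is a quantum algorithm with the following property, for all but a
$2^{-\Omega(n)}$ fraction of $n$-qubit stabilizer states $\ket{S}$ and for all
single-qubit unitaries $U_1,\dots,U_n$. Given a classical description of $\ket{S}$,
copies of the state $\ket{\psi}$ in (\ref{eq:psi}) and $\epsilon\in(0,1)$, it outputs
single-qubit unitaries $W_i$ and a stabilizer state $\ket{S'}$ such that
$(W_1\otimes\dots\otimes W_n)\ket{S'}$ is within trace distance $\epsilon$ of
$\ket{\psi}$. It uses $\operatorname{poly}(n,1/\epsilon)$ copies and time, and its
failure probability is $2^{-\Omega(n)}$.
\end{thm}

We know of no earlier subexponential-time algorithm for this task. For typical
$\ket{S}$, any method which sees only inverse-polynomially accurate expectation values
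of single-copy observables needs exponentially many of them
(Proposition~\ref{prop:sq}). Our algorithm acts jointly on many copies, but only on
corresponding qubits of those copies. It can therefore be run by $n$ separated parties
using classical communication. For even $n$ it works whenever $\ket{S}$ satisfies an
explicit condition, which we call being {\em scrambling}.

The theorem does not cover the case where $\ket{S}$ is also unknown, so it is
incomparable with the results of~\cite{haug,ajeb}. The description of $\ket{S}$ can,
however, be replaced with $O(n)$ unrotated copies, by~\cite{mon}. We assume that the
copies are identical and noiseless. The polynomial we obtain has large degree, and we
have not optimised it.

The idea is that the singlet is invariant under $U\otimes U$. A Bell measurement which
returns the singlet is therefore a stabilizer projection in every frame, including the
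unknown correct one. We show how to obtain this outcome on almost all the copies of a
given qubit, at the price of not choosing which copies are paired. Doing so for every
qubit except the $j$'th removes $n-1$ of the unknown unitaries from the problem. What
remains lies in a known stabilizer code, rotated by $U_j$ alone, and $U_j$ has only
three parameters.

The invariance of singlets is a standard tool for working without reference
frames~\cite{brs}. The decomposition of many qubits into singlets and a remainder
underlies qubit purification~\cite{cem}, and trading a random correction for a random
position is the idea behind port-based teleportation~\cite{ih}. Our analysis combines
an entropy count of the kind used for random regular graphs~\cite{bs} with a discrete
version of the Darmois--Skitovich argument~\cite{klr}.

\subsection{Preliminaries}

Let $V=\F_2^2$, and label the Hermitian Pauli matrices $I,X,Z,Y$ as $\sigma_v$,
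$v\in V$, with $\sigma_0=I$. The bilinear form $[v,w]\in\F_2$ equals 1 exactly when
$\sigma_v$ and $\sigma_w$ anticommute. For $x,y\in V^n$ put
$\sigma_x=\bigotimes_i\sigma_{x_i}$ and $[x,y]=\sum_i[x_i,y_i]$. A stabilizer state
$\ket{S}$ determines an $n$-dimensional subspace $L\subseteq V^n$ with $L=L^\perp$. We
have $\sigma_x\ket{S}=\pm\ket{S}$ for $x\in L$, and $\bra{S}\sigma_x\ket{S}=0$
otherwise. Logarithms and entropies are in base 2. For unitaries we write
$\dist(U,W)=\min_\theta\|U-e^{i\theta}W\|$. We will use the result of~\cite{mon} that
an unknown stabilizer state can be identified from $5n+2$ copies in time $O(n^3)$, with
failure probability at most $2^{-n}$.

Suppose that the qubits are divided into two {\em sides} of size $n/2$, and that
$\ket{S}$ is maximally entangled between them. Equivalently, restriction to either side
is a bijection $L\to V^{n/2}$. For a qubit $j$ and $v\in V$, let $y^{j,v}$ be the
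element of $L$ which equals $v$ at $j$ and vanishes on the rest of $j$'s side. For $i$
on the opposite side, define a linear map $T_{ij}:V\to V$ by $T_{ij}v=y^{j,v}_i$. Since
$L=L^\perp$,
\begin{equation}\label{eq:dual}
[v,x_j]=\sum_{i\text{ opposite }j}[T_{ij}v,x_i]\qquad\text{for all }x\in L.
\end{equation}
Say that $i$ and $j$ are {\em linked} if $T_{ij}$ is invertible. In this case $T_{ij}$
preserves the form on $V$. Taking $x=y^{i,T_{ij}w}$ in (\ref{eq:dual}) then gives
$[v,T_{ji}T_{ij}w]=[v,w]$, so
\begin{equation}\label{eq:inv}
T_{ji}T_{ij}=I\qquad\text{for linked }i,j.
\end{equation}
We call $\ket{S}$ {\em scrambling} if the sides can be chosen so that every qubit is
linked to at least two others. The algorithm will not need to know the sides.

We next describe the measurement on which the algorithm is based. Fix even integers
$t>u\ge6$. Given $t$ qubits, {\em singlet pairing} repeats the following step until
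only $u$ remain. Suppose that $r$ remain, and let $F_{ab}$ swap qubits $a$ and $b$.
\begin{enumerate}
\item Prepare an index register in the uniform superposition $\ket{+}$ over the
$\binom r2$ remaining pairs $ab$.
\item Apply $F_{ab}$ controlled on the index. Then apply $2\ket{+}\bra{+}-I$ to the
index and measure it.
\item Measure the selected pair in the Bell basis. Set it aside if the outcome is the
singlet, and abort otherwise.
\end{enumerate}
Step 2 is a Grover iteration in which the singlets are marked. A random pair is a
singlet with probability close to $1/4$, and this is the density at which one iteration
finds a marked item with certainty~\cite{bbht}.

If the procedure does not abort, it outputs an element $M$ of the set $\mathcal M$ of
matchings of $\{1,\dots,t\}$ which leave $u$ points unmatched. Let $\Pi_M$ project each
pair of $M$ onto the singlet.

\begin{lem}\label{lem:pair}
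The POVM element $E_M$ for output $M$ commutes with $U^{\otimes t}$ for every
single-qubit unitary $U$, and
\[ E_M\le\frac{2^t}{|\mathcal M|}\,\Pi_M. \]
On the maximally mixed state, singlet pairing aborts with probability at most
$5t^2/u^3$.
\end{lem}

\begin{proof}
Let $Q=\sum_{v\ne0}(\sum_a\sigma_v^{(a)})^2$, where $\sigma_v^{(a)}$ acts on qubit $a$.
This is four times the squared total spin. It commutes with all swaps and with
$U^{\otimes t}$, and pairs already set aside as singlets do not contribute to it. Let
$\bar F$ be the average of $F_{ab}$ over pairs of the $r$ remaining qubits. From
$\sum_{v\ne0}\sigma_v^{(a)}\sigma_v^{(b)}=2F_{ab}-I$ we get
\[ 2\bar F-I=\Delta_r:=\frac{Q-3r}{r(r-1)}. \]
Steps 1 and 2, with outcome $ab$, apply the operator
\[ \binom r2^{-1/2}(2\bar F-F_{ab})=\binom r2^{-1/2}(2\Pi_{ab}+\Delta_r), \]
where $\Pi_{ab}=(I-F_{ab})/2$ is the singlet projector. So the step aborts on a state
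$\ket{\xi}$ with probability at most $\|\Delta_r\ket{\xi}\|^2$. If it does not abort,
it applies $\binom r2^{-1/2}(2+\Delta_r)\Pi_{ab}$.

There are $\prod_r\binom r2$ possible sequences of pairs, where $r$ ranges over
$u+2,u+4,\dots,t$. Each matching arises from equally many of them. Hence
\[ E_M=\frac{2^{t-u}}{|\mathcal M|}\prod_r(1+\Delta_r/2)^2\,\Pi_M, \]
which commutes with $U^{\otimes t}$. On the range of $\Pi_M$ we have
$0\le Q\le u(u+2)$, so $-1\le\Delta_r\le\frac{u(u+2)}{r(r-2)}$. As
$\sum_r\frac1{r(r-2)}\le\frac1{2u}$, the product is at most $e^{(u+2)/2}\le2^u$. This
proves the bound on $E_M$.

Successful steps preserve the eigenvalue of $Q$. In the maximally mixed state, this
eigenvalue has mean $3t$ and variance $6t(t-1)$, so $\E(Q-3r)^2\le15t^2$. The
probability of aborting is thus at most $15t^2\sum_{k>u}k^{-4}\le5t^2/u^3$.
\end{proof}

\section{Learning rotated stabilizer states}

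In this section we assume that $\ket{S}$ is scrambling. We first construct a test of a
guess $W$ for a single unitary $U_j$, which needs no information about the others.
Given $\delta\in(0,1)$, set
\[ \eta=\frac{\delta^2}{144},\quad K=\left\lceil\frac{8n}{\eta^2}\right\rceil,\quad
u=50nK^2,\quad t=Ku, \]
so that $t=O(n^4\delta^{-12})$. Take $t$ copies of $\ket{\psi}$, and refer to the $t$
copies of qubit $i$ as {\em column} $i$. The test applies singlet pairing to each
column $i\ne j$, and rejects if any of these aborts. Otherwise it obtains matchings
$\mathbf M=(M_i)_{i\ne j}$. Write $\Pi_{\mathbf M}=\bigotimes_{i\ne j}\Pi_{M_i}$.

Say that a string of length $t$ {\em fits} a matching if it is constant on each pair and
zero at the unmatched points. For $x=(x^1,\dots,x^t)\in L^t$, write
$x_i=(x_i^1,\dots,x_i^t)\in V^t$, and define
\[ N_{\mathbf M}=\{x\in L^t: x_i\text{ fits }M_i\text{ for all }i\ne j\}. \]
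Each column $i\ne j$ imposes $(t-u)+2u$ linear equations over $\F_2$, so
\begin{equation}\label{eq:dim}
\dim N_{\mathbf M}\ge nt-(n-1)(t+u)=t-(n-1)u.
\end{equation}
Let $\ket{\Psi}=\ket{S}^{\otimes t}$, and for $x\in L^t$ let $g(x)=\pm\sigma_x$ be the
corresponding stabilizer of $\ket{\Psi}$. The singlet is an eigenvector of each
$\sigma_v\otimes\sigma_v$. So if $x\in N_{\mathbf M}$, then $g(x)$ commutes with
$\Pi_{\mathbf M}$ and $g(x)\Pi_{\mathbf M}=h(x)\Pi_{\mathbf M}$, where
$h(x)=\pm\sigma_{x_j}$ acts on column $j$ only. As $g$ is a group homomorphism, so is
$h$. Therefore
\[ P_{\mathbf M}=\frac1{|N_{\mathbf M}|}\sum_{x\in N_{\mathbf M}}h(x) \]
is a projector, and
\begin{equation}\label{eq:fixed}
P_{\mathbf M}\Pi_{\mathbf M}\ket{\Psi}=\Pi_{\mathbf M}\ket{\Psi}.
\end{equation}
The test finishes by applying $W^\dag$ to each qubit of column $j$ and measuring
$\{P_{\mathbf M},I-P_{\mathbf M}\}$. It accepts on the first outcome. This takes
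polynomial time: we find a basis of $N_{\mathbf M}$ by Gaussian elimination, and check
that $h(x)$ has eigenvalue $+1$ for each basis vector $x$. This is the step which uses
the description of $\ket{S}$.

\begin{lem}\label{lem:test}
Let $\ket{S}$ be scrambling.
\begin{enumerate}
\item[(a)] If $\dist(W,U_j)\le1/(20t)$, the test accepts with probability at least
$4/5$.
\item[(b)] If $\dist(W^\dag U_j,C)>\delta$ for every single-qubit Clifford unitary $C$,
the test accepts with probability at most $2^{-4nu}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $G=W^\dag U_j$ and
$\tilde P_{\mathbf M}=(G^\dag)^{\otimes t}P_{\mathbf M}G^{\otimes t}$. By
Lemma~\ref{lem:pair}, the unitaries $U_i$ with $i\ne j$ cancel, and the acceptance
probability is
\begin{equation}\label{eq:p}
p=\sum_{\mathbf M}\bra{\Psi}\Big(\bigotimes_{i\ne j}E_{M_i}\Big)\otimes
\tilde P_{\mathbf M}\ket{\Psi}.
\end{equation}

(a) Suppose first that $G=I$. By (\ref{eq:fixed}) and the bound on $E_M$, the test can
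reject only by aborting. Each column is maximally mixed, so this has probability at most
$5nt^2/u^3=1/10$. In general $\dist(G^{\otimes t},I)\le1/20$, which changes $p$ by at
most $1/10$.

(b) We bound $p$ by a counting problem, estimate the count by an entropy, and show that
this entropy is large only if $G$ is nearly Clifford.

Define the real orthogonal $4\times4$ matrix $R$ by
$G^\dag\sigma_vG=\sum_wR(v,w)\sigma_w$. In (\ref{eq:p}), replace each $E_{M_i}$ with its
upper bound, and expand in Pauli matrices. The projector $\Pi_{M_i}$ is $2^{u-t}$ times
a signed sum of the Pauli matrices whose labels fit $M_i$. A Pauli matrix has nonzero
expectation in $\ket{\Psi}$ only if its label is in $L^t$. So the labels $y$ which
contribute all lie in $N_{\mathbf M}$. Taking absolute values and using (\ref{eq:dim}),
\begin{equation}\label{eq:count}
p\le2^{2nu-t}\;\E_{\mathbf M}\sum_{x,y\in N_{\mathbf M}}\;
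\prod_{a=1}^t|R(x_j^a,y_j^a)|,
\end{equation}
where the matchings are now independent and uniformly random.

Regard $z=(x,y)$ as an element of $(L\times L)^t$. Its column $z_i$ is a string of
length $t$ over the 16-letter alphabet $V\times V$. Let $\mu_i$ be the type (empirical
distribution) of this string. We have $x,y\in N_{\mathbf M}$ exactly when $z_i$ fits
$M_i$ for all $i\ne j$. We claim that
\begin{equation}\label{eq:fit}
\Pr_{M_i}[z_i\text{ fits }M_i]\le(t+1)^{16}\,2^{-tH(\mu_i)/2}.
\end{equation}
By symmetry, the left side is the fraction of strings of type $\mu_i$ which fit a fixed
matching. There are at least $(t+1)^{-16}2^{tH(\mu_i)}$ strings of this type, and each
has probability $2^{-tH(\mu_i)}$ under $\mu_i^{\otimes t}$~\cite[Chapter 11]{ct}. One
which fits is determined by the shorter string $s$ listing one letter per pair. The
probability $q$ of $s$ under $\mu_i^{\otimes(t-u)/2}$ satisfies
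$q^2\ge2^{-tH(\mu_i)}$. So there are at most $2^{tH(\mu_i)/2}$ such $s$, which proves
(\ref{eq:fit}).

Now group the $z$ according to $(\mu_1,\dots,\mu_n)$. There are at most $(t+1)^{16n}$
groups. If $z$ is uniform in a group, its $t$ entries all have the same distribution
$\mu$ on $L\times L$, whose marginals are the $\mu_i$. By subadditivity of entropy, the
group has at most $2^{tH(\mu)}$ elements. So (\ref{eq:count}) and (\ref{eq:fit}) give
\begin{equation}\label{eq:exp}
p\le2^{2nu}(t+1)^{32n}\sup_\mu2^{t\Phi(\mu)},
\end{equation}
where $\mu$ ranges over distributions on $L\times L$ and
\[ \Phi(\mu)=H(\mu)-\frac12\sum_{i\ne j}H(\mu_i)+\E_{\mu_j}\log|R|-1. \]

As $R$ is orthogonal, $\nu(v,w)=R(v,w)^2/4$ is a probability distribution. In terms of
the relative entropy $D$,
\[ \E_{\mu_j}\log|R|=1-\tfrac12H(\mu_j)-\tfrac12D(\mu_j\|\nu). \]
Call the sides $A$ and $B$. Either side determines an element of $L$, so
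$H(\mu)=H(\mu_A)=H(\mu_B)$. It follows that
\[ -2\Phi(\mu)=D\Big(\mu_A\Big\|\bigotimes_{i\in A}\mu_i\Big)
+D\Big(\mu_B\Big\|\bigotimes_{i\in B}\mu_i\Big)+D(\mu_j\|\nu). \]

Suppose, for a contradiction, that $\Phi(\mu)\ge-\eta^2$ for some $\mu$. Then each of
these three relative entropies is at most $2\eta^2$. By Pinsker's inequality, each of
the three pairs of distributions is within $2\eta$ in $\ell_1$ norm. Define the Fourier
coefficients
\[ \phi_i(v,w)=\E_{(x,y)\sim\mu}(-1)^{[v,x_i]+[w,y_i]}. \]
Eqn.~(\ref{eq:dual}) and the near-independence on each side imply that, for every qubit
$k$,
\begin{equation}\label{eq:fourier}
|\phi_k(v,w)|\le\prod_{i\text{ opposite }k}|\phi_i(T_{ik}v,T_{ik}w)|+2\eta.
\end{equation}
Fix nonzero $v,w$ and put $\alpha=|\phi_j(v,w)|$. Let $i$ be linked to $j$. Apply
(\ref{eq:fourier}) at $i$, keep only the factor belonging to $j$, and use
(\ref{eq:inv}). This gives
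\[ |\phi_i(T_{ij}v,T_{ij}w)|\le\min\{1,\alpha+2\eta\}. \]
Next apply (\ref{eq:fourier}) at $j$, keeping the factors belonging to two qubits linked
to $j$. We get $\alpha\le\alpha^2+6\eta$.

The corresponding Fourier coefficient of $\nu$ is $R(v,w)^2$. Indeed, $R$ is the direct
sum of $R(0,0)=1$ and a $3\times3$ rotation $R'$. For nonzero $v'$, the sign
$(-1)^{[v,v']}$ is $+1$ if $v'=v$ and $-1$ otherwise. The squared entries in each row and
column of $R'$ sum to 1, so the coefficient is $\frac14(1+4R(v,w)^2-2-2+3)$. Hence
$|\alpha-R(v,w)^2|\le2\eta$, and
\[ R(v,w)^2\big(1-R(v,w)^2\big)\le8\eta. \]
Thus every squared entry of $R'$ is within $16\eta=\delta^2/9$ of 0 or 1. Each row and
column has exactly one of the second kind. Rounding the entries gives a signed
permutation matrix $R_0$ and changes each by at most $\delta/3$, so
$\|R'-R_0\|\le\delta<1$. In particular $\det R_0=1$, and $R_0$ is the rotation induced
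by a Clifford unitary $C$. If $R_0^{-1}R'$ has angle $\theta\in[0,\pi]$, then
\[ \dist(G,C)=2\sin\tfrac\theta4\le2\sin\tfrac\theta2=\|R'-R_0\|\le\delta, \]
contrary to assumption.

So $\Phi(\mu)<-\eta^2$ for all $\mu$. Our parameters satisfy $\eta^2t\ge8nu$ and
$16\log(t+1)\le u$, and (\ref{eq:exp}) gives $p\le2^{-4nu}$.
\end{proof}

The test lets us search for each $U_j$ separately, up to a Clifford unitary. Undoing the
unitaries found leaves a state close to a stabilizer state, to which ordinary Bell
sampling applies. The whole procedure is shown in the box.

\begin{figure}[h]
\begin{center}
\framebox{\begin{minipage}{8cm}
\noindent{\bf Algorithm 1 (Learning a rotated scrambling state).}
\begin{enumerate}
\item Set $\delta=\epsilon/(100n^2)$. Choose a set $\mathcal W$ of $O(t^3)$ single-qubit
unitaries such that every single-qubit unitary is within distance $1/(20t)$ of one of
them.
\item For each qubit $j$:
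\begin{enumerate}
\item For each $W\in\mathcal W$, run the test $n$ times on fresh copies.
\item Let $W_j$ be any $W$ which was accepted at least once. Fail if there is none.
\end{enumerate}
\item Run the algorithm of~\cite{mon} $n$ times on copies of
$(\bigotimes_jW_j^\dag)\ket{\psi}$. Let $\ket{S'}$ be the state returned most often.
\item Output $W_1,\dots,W_n$ and $\ket{S'}$.
\end{enumerate}
\end{minipage}}
\end{center}
\end{figure}

By Lemma~\ref{lem:test}, step 2 finds unitaries such that each $W_j^\dag U_j$ is within
$\delta$ of a Clifford unitary $C_j$, except with probability at most
$n5^{-n}+n^2|\mathcal W|2^{-4nu}$. The state used in step 3 is then within trace distance
$n\delta$ of the stabilizer state $(\bigotimes_jC_j)\ket{S}$. Each run in step 3 returns
that state except with probability $2^{-n}+(5n+2)n\delta<1/3$. So the majority do,
except with probability $2^{-\Omega(n)}$, and the output is within
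$n\delta\le\epsilon$ of $\ket{\psi}$. The algorithm uses $O(n^2t^4)$ copies and
polynomial time. This proves the conclusion of Theorem~\ref{thm:main} for every
scrambling state.

\section{Typical stabilizer states}

To complete the proof of Theorem~\ref{thm:main}, we show that scrambling is the typical
case, and then deal with odd $n$.

\begin{lem}\label{lem:typical}
For even $n$, a uniformly random stabilizer state is scrambling except with probability
$2^{-\Omega(n)}$.
\end{lem}

\begin{proof}
By Clifford invariance, a fixed nonzero vector lies in $L$ with probability
$1/(2^n+1)$. A fixed linearly independent pair lies in $L$ with probability at most
$1/((2^n+1)(2^{n-1}+1))\le2\cdot4^{-n}$.

We may assume that $n$ is large. Put $c=\lfloor n/100\rfloor$, and fix a set $A_0$ of
$n/2-c$ qubits. Except with probability $4^{-c}$, no nonzero element of $L$ is supported
in $A_0$. As $L=L^\perp$, this means that the restriction $L\to V^{A_0}$ is onto.

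Consider the sets of at most $n/2+c$ qubits which differ from $A_0$, or from its
complement, in at most $c+1$ places. There are at most $2^{n/10}$ of them. Call an
independent pair $x,y$ {\em bad} if both are supported in one such set and $[x_i,y_i]=1$
for at most two $i$. Ten of the sixteen pairs in $V\times V$ have $[v,w]=0$. So $L$
contains a bad pair with probability at most
\[ 2^{n/10}\cdot n^2\,10^{n/2+c}\cdot2\cdot4^{-n}=2^{-\Omega(n)}. \]
Suppose that neither exceptional event occurs.

Let $A\supseteq A_0$ be such that $|A|<n/2$ and $L\to V^A$ is onto. The kernel has
dimension at least 2, so it contains an independent pair $x,y$. This pair is supported
outside $A_0$ and is not bad. Hence $x_i,y_i$ span $V$ for some $i\notin A$, and
$L\to V^{A\cup\{i\}}$ is onto. Continuing in this way, we reach a set $A$ of $n/2$ qubits
which is maximally mixed, and so maximally entangled with its complement.

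Take these as the two sides. For any qubit $j$ and basis $v,w$ of $V$, the pair
$y^{j,v},y^{j,w}$ is supported on $j$ and the opposite side. This is one of the sets
considered above. The pair is not bad, so $[T_{ij}v,T_{ij}w]=1$ for at least two $i$
opposite $j$. These are linked to $j$.
\end{proof}

Now let $n$ be odd. Measure the last qubit of $\ket{S}$ in the computational basis, and
fix an outcome of probability at least $1/2$. The other qubits are left in a known
stabilizer state $\ket{S_0}$. If $\ket{S}$ is uniformly random, then so is the subspace
associated with $\ket{S_0}$, by Clifford invariance. We may therefore assume that
$\ket{S_0}$ is scrambling.

If we knew $U_n$, we could set $W_n=U_n$, undo it and measure. Keeping the copies with
the fixed outcome would give copies of $(U_1\otimes\dots\otimes U_{n-1})\ket{S_0}$. We
could then run step 2 of Algorithm 1 on these, followed by step 3 on all $n$ qubits. Let
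$m$ be a polynomial number of copies which suffices for this, except with exponentially
small probability, and stop any run which exceeds it.

Since we do not know $U_n$, we run this procedure $n$ times for each $W_n$ in a net of
precision $1/(10m)$. For the net point closest to $U_n$, the input to a run is within
trace distance $1/10$ of the ideal one. Also $1/(10m)\le\delta$. So, except with
probability $2^{-\Omega(n)}$, some run outputs a state within $n\delta$ of $\ket{\psi}$.
Finally, we estimate the squared overlap of each output with $\ket{\psi}$ to within
$\epsilon^2/8$, by measuring uniformly random elements of its rotated stabilizer group.
We return the output with the largest estimate. Its infidelity is at most
$(n\delta)^2+\epsilon^2/4\le\epsilon^2$. This completes the proof of
Theorem~\ref{thm:main}.

We next justify the claim that expectation values are of no help. This is a standard
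variance argument for quantum statistical queries~\cite{ahs}.

\begin{prop}\label{prop:sq}
Suppose that every nonzero element of $L$ has weight at least $d$, and that the $U_i$ are
independent and Haar-random. Then for every observable $O$ with $\|O\|\le1$,
\[ \E\big(\bra{\psi}O\ket{\psi}-2^{-n}\tr O\big)^2\le(2/3)^d. \]
\end{prop}

\begin{proof}
Write $O=\sum_xo_x\sigma_x$, so that $\sum_xo_x^2\le1$. Averaging over Pauli conjugations
shows that $\E\,\bra{\psi}\sigma_x\ket{\psi}\bra{\psi}\sigma_y\ket{\psi}=0$ for $x\ne y$.
If $x$ has weight $w$, then $\E\,\bra{\psi}\sigma_x\ket{\psi}^2$ is $3^{-w}$ times the
number of elements of $L$ with the same support as $x$. This number is at most $2^w$, and
is zero for $0<w<d$.
\end{proof}

By a union bound, $d>n/10$ for all but a $2^{-\Omega(n)}$ fraction of stabilizer states.
Suppose that a learner for such a state asks for $q$ expectation values, each to accuracy
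$\tau$. The answers $2^{-n}\tr O$ are all valid except with probability
$q(2/3)^d/\tau^2$, and they do not depend on the $U_i$. Applying the proposition to the
projector onto the learner's output shows that it then almost always fails to reach
fidelity $1/2$. So constant success probability requires $q\ge\tau^22^{\Omega(n)}$.

Scrambling states need not look random. For an invertible $k\times k$ binary matrix
$\Gamma$, consider the state proportional to $\sum_x\ket{x}\ket{\Gamma x}$. Qubit $j$ of
the first register is linked to qubit $i$ of the second when
$\Gamma_{ij}=(\Gamma^{-1})_{ji}=1$. For uniformly random $\Gamma$, a column of $\Gamma$
and the corresponding row of $\Gamma^{-1}$ are uniform subject to having inner product 1.
The same holds with rows and columns exchanged. Hence the state is scrambling except with
probability $O(k^2(3/4)^k)$. Taking the $U_i$ to be diagonal, we see that for almost all
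known $\Gamma$, and all unknown real angles, the state
\[ 2^{-k/2}\sum_x\exp\Big(i\sum_j\theta_jx_j+i\sum_j\theta'_j(\Gamma x)_j\Big)\ket{x} \]
can be learned in polynomial time. This is a Hamiltonian phase state with $2k$ known
parities. An extension of Theorem~\ref{thm:main} to every $\ket{S}$ would allow
polynomially many known parities. We know of no algorithm for that problem, and the
version with hidden parities has been proposed as a cryptographic
assumption~\cite{bhhp}. The other question left open is whether typical states of the form
(\ref{eq:psi}) can be learned efficiently without knowing $\ket{S}$.

\end{document}
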